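\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Limits of disaggregation in stability problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We ask when an agent can be replaced, in every stability problem at once, by a market of simpler agents tied by two-party contracts. All agents have cardinally monotone Plott choice functions. Sequential agents, and agents who sign at most two contracts, can be replaced by linear ones. For every $q\ge3$, some agent with quota $q$ cannot be replaced by agents who sign fewer than $q$ contracts. For fixed $q$, only a vanishing fraction of these choice functions come from two-sided markets, of any size, in which each agent signs at most $q$ contracts or maximizes a gross substitutes valuation.

\section{Introduction}

Danilov \cite{D} showed that a worker who chooses by applying several linear orders in turn can be disaggregated into linear workers. His reduction, used in \cite{K1} for the study of rotations, treats one side of the market, and he asked about treating both. Behind this lies a wider question. Can the agents of the modern theory, whose choice functions are Plott and cardinally monotone, be assembled from the agents of Gale and Shapley? If not, can they be assembled from other simple parts?

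We allow an agent to be replaced by a whole market of such agents, with any number of auxiliary two-party contracts and with cycles. Sequential agents, and all agents who sign at most two contracts, then become linear, on both sides simultaneously (Theorem 1). Each quota $q\ge3$ brings a choice function that smaller quotas cannot produce (Theorem 2), so no finite set of parts is enough. The reason is that a sufficiently irregular rule of rejection cannot be created by interaction. If a two-sided market follows it, a prescribed piece of it is present in a single agent (Theorem 3). Consequently, when a class of parts omits even one finite table of rejections, its two-sided markets give a vanishing fraction of all cardinally monotone Plott functions (Theorem 4). This covers agents of bounded quota and gross substitutes agents taken together.

With transferable utility, the corresponding question is due to Hatfield and Milgrom \cite{HM}. Assignment valuations \cite{OP} and matroid valuations \cite{HLSV} were shown to be insufficient as parts. The authors of \cite{HLSV} guess that almost all valuated matroids are exceptions, and point out that auxiliary elements of unlimited number obstruct a counting proof. Theorem 4 is a statement of this kind for stability problems; for counting of choice functions see also \cite{Ec}. Our working language is that of nonexpansive networks \cite{MS,Fe}. The nearest earlier obstruction known to us is a nonexpansive map found in \cite{ZCJ} in the study of submodular functions, from which one can deduce that comparators do not generate all monotone nonexpansive maps.

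Section 2 contains the notions of choice function and gate, and Section 3 that of a market representing an agent. The theorems are stated in Section 4, where the first is also proved. Section 5 discusses the assumptions, and Section 6 gives the remaining proofs.

\section{Choice functions and gates}

All sets are finite. We write $A+x$ and $A-x$ for adding and deleting an element.

\subsection{Regular choice functions}

A \emph{choice function} (CF) on $X$ assigns to each menu $A\subseteq X$ a subset $C(A)\subseteq A$. The set of rejected elements is $R(A)=A-C(A)$. A CF is \emph{substitutable} if $R$ is monotone, and \emph{consistent} if $C(A)\subseteq B\subseteq A$ implies $C(B)=C(A)$. A \emph{Plott} CF has both properties. An element $x$ is \emph{desirable} under $A$ if $x\in C(A+x)$. For a Plott CF, the two properties give
\begin{equation}\label{und}
C(A\cup B)=C(A)\quad\text{if no element of $B-A$ is desirable under $A$.}
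\end{equation}

We call a Plott CF \emph{regular} if it is cardinally monotone, that is, $|C(A)|\le|C(B)|$ for $A\subseteq B$. Substitutability and cardinal monotonicity imply consistency. So $C$ is regular exactly when $R$ is monotone and $|R(A+x)|\le|R(A)|+1$ always. The \emph{rank} of $C$ is the largest size of a choice. A CF has \emph{quota} $q$ if $|C(A)|=\min(|A|,q)$ for all $A$.

The Plott CFs with quota 1 are the \emph{linear} ones, which choose the best element of a linear order. A \emph{sequential} CF \cite{CY,D} takes the best element by a first order, then the best of the rest by a second order, and so on, $q$ times.

We call a regular CF \emph{concave} if $C(A)$ is the unique maximizer, among the subsets of $A$, of an M$^\natural$-concave (gross substitutes) function $w:2^X\to\mathbb R\cup\{-\infty\}$ with $w(\emptyset)=0$. The greedy choice in a matroid is an example. We need only this property of $w$ \cite{MSh}: if $|P|\le|Q|$ and $u\in P-Q$, then
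\begin{equation}\label{exc}
w(P)+w(Q)\le\max_{v\in Q-P}\,\bigl(w(P-u+v)+w(Q+u-v)\bigr).
\end{equation}

\textbf{Example.} Let $\chi$ be any function from the $(q-1)$-subsets of $X$ to $\{0,1\}$. Order the contracts linearly: first $X$, then two contracts $b_0,b_1$, then possibly some more. The CF $C_\chi$ takes the $q$ best contracts, with one exception. If $|A\cap X|=q-1$ and $b_0,b_1\in A$, the last place goes to $b_{\chi(A\cap X)}$. Thus a tie between two reserve candidates is broken according to the team already hired.

A contract other than $b_0,b_1$ is rejected when the menu has $q$ better ones. The contract $b_i$ is rejected when $|A\cap X|\ge q$ or when it loses the tie. These rejections persist as the menu grows, so $C_\chi$ is a Plott CF with quota $q$.

\subsection{Gates and networks}

The material of this subsection is the monotone case of the theory in \cite{MS,Fe}.

A \emph{gate} with inputs $I$ and outputs $O$ is a monotone map $F:2^I\to2^O$ such that $|F(A+x)|\le|F(A)|+1$. Its \emph{dual} $F^*(A)=O-F(I-A)$ is a gate too. The map $R$ of a regular CF is a gate. Several gates placed side by side form a gate, their \emph{sum}.

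An output $o$ of $F$ can be \emph{closed} on an input $z$. This gives the map $G:2^{I-z}\to2^{O-o}$,
\begin{equation}\label{clo}
G(A)=\begin{cases}F(A)&\text{if }o\notin F(A),\\ F(A+z)-o&\text{if }o\in F(A+z).\end{cases}
\end{equation}
At least one line applies. If both do, then $F(A+z)=F(A)+o$ and they agree. The map $G$ is a gate. Indeed, either the same line applies to $A$ and $A+x$, or else $G(A)=F(A)$ and $G(A+x)=F(A+x+z)-o$.

A \emph{network} is a sum of gates, its \emph{nodes}, in which some outputs are closed on inputs, one pair after another. These pairs are the \emph{wires}, and the network \emph{computes} the resulting gate $G$. Let $A$ be a set of free inputs. A set $W$ of wires is a \emph{state} for $A$ if, when the sum receives $A$ and the inputs of $W$, the wires whose outputs appear are exactly those of $W$. By (\ref{clo}) and induction, a state exists, and in every state the free outputs that appear form the set $G(A)$. Taking complements, we see that the network with dual nodes computes $G^*$.

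\section{Markets}

As in \cite{D}, a \emph{problem} consists of agents and contracts. Each contract has a nonempty set of participants. Each agent $v$ has a Plott CF $C_v$, with rejection map $R_v$, on the set $E(v)$ of its contracts. An agent is called linear, regular and so on after its CF. A set $S$ of contracts is \emph{stable}, or a \emph{solution}, if

1. $C_v(S(v))=S(v)$ for every $v$, where $S(v)=S\cap E(v)$;

2. every contract outside $S$ is undesirable, under $S(v)$, for at least one of its participants $v$.\medskip

A \emph{market} $\mathcal M$ is a problem whose contracts have two participants (\emph{internal} contracts) or one (\emph{external} contracts). It is \emph{two-sided} if the agents are divided into firms and workers, each internal contract joins a firm to a worker, and the external contracts belong to firms. Let $X$ be the set of external contracts. For $A\subseteq X$, the problem $\mathcal M(A)$ is obtained by deleting $X-A$.\medskip

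\textbf{Definition.} The market $\mathcal M$ \emph{represents} a CF $C$ on $X$ if, for every $A\subseteq X$, the problem $\mathcal M(A)$ has a solution, and each of its solutions $S$ satisfies $S\cap X=C(A)$.\medskip

To \emph{replace} an agent $v$ with $E(v)=X$ by $\mathcal M$, we hand each contract of $v$ to its holder in $\mathcal M$. The other agents are not changed. The next statement shows that the definition is forced on us.\medskip

\textbf{Proposition 1.} \emph{A market $\mathcal M$ represents a Plott CF $C$ if and only if the following holds in every problem having an agent $v$ with CF $C$. After $v$ is replaced by $\mathcal M$, the new solutions, with the internal contracts of $\mathcal M$ erased, are exactly the old solutions.}\medskip

Proof. Suppose that $\mathcal M$ represents $C$. Let $\widetilde S$ be a new solution and $S$ the result of erasing. Let $A$ consist of $S(v)$ and those contracts of $X$ that are undesirable for their holders in $\mathcal M$. The part of $\widetilde S$ lying in $\mathcal M$ solves $\mathcal M(A)$, so $C(A)=S(v)$. By consistency, $C(S(v))=S(v)$ and the contracts of $A-S(v)$ are undesirable for $v$. Hence $S$ is stable.

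Next let $S$ be an old solution, and let $A$ consist of $S(v)$ and all contracts undesirable for $v$. Then $C(A)=S(v)$ by (\ref{und}), and the union of $S$ with a solution of $\mathcal M(A)$ is a new solution.

For the converse, take the problem formed by $v$ and a second agent, who participates in the contracts of $X-A$ and rejects everything. Its only solution is $C(A)$. After the replacement it has the same solutions as $\mathcal M(A)$. $\Box$\medskip

Markets of regular agents are networks. Below, $\overline A$ denotes a second copy of a set $A$.\medskip

\textbf{Lemma 1.} \emph{Let all agents of $\mathcal M$ be regular.}

a) \emph{Some network with nodes $R_v$ and $R_v^*$ computes a gate $G$, with inputs and outputs $X\cup\overline X$, such that for every $A$ and every solution $S$ of $\mathcal M(A)$}
$$G\bigl(A\cup\overline{X-A}\bigr)=(A-S)\cup\overline{X-(A-S)}.$$

b) \emph{If $\mathcal M$ is two-sided, some network with nodes $R_v$ for firms and $R_v^*$ for workers computes a gate $G$, with inputs and outputs $X$, such that $G(A)=A-S$ for all such $A$ and $S$.}\medskip

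Proof. For each internal contract $e$ and each ordering $u,v$ of its participants, close the output $e$ of $R_u$ on the input $e$ of $R_v^*$, and the output $e$ of $R_v^*$ on the input $e$ of $R_u$.

Given $S$, assign every unsigned contract of $\mathcal M(A)$ to exactly one participant for whom it is undesirable. Let $Y_v$ consist of $S(v)$ and the contracts assigned to $v$. By (\ref{und}), $R_v(Y_v)$ is the set of contracts assigned to $v$. So a contract between $u$ and $v$ lies in $R_u(Y_u)$ if and only if it does not lie in $Y_v$. Therefore, feeding $Y_v$ to $R_v$ and $E(v)-Y_v$ to $R_v^*$ gives a state, and a) follows. In the two-sided case the nodes named in b) have no wires to the other nodes. $\Box$\medskip

In particular, $S\cap X$ depends on $A$ only. To check that a market of regular agents represents $C$, it is enough to exhibit one suitable solution for each menu.

\section{Disaggregation of agents}

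\subsection{Reduction to linear agents}

\textbf{Theorem 1.} \emph{Let a CF on $n$ contracts be sequential, or regular of rank at most $2$. Then it is represented by a two-sided market of linear agents with $O(n^2)$ contracts.}\medskip

By Proposition 1, all such agents of a problem can be replaced one after another, however they are connected. A bipartite problem remains bipartite. This gives a simultaneous reduction of both sides.\medskip

Proof. We use a variant of a gadget of Cechl\'arov\'a and Fleiner \cite{CF}. An \emph{adapter} is a linear firm and a linear worker joined by two contracts $r,s$. The firm also has \emph{incoming} contracts $p_i$ and the worker has \emph{outgoing} contracts $e_j$. Their orders are
$$s>p_1>p_2>\dots>r\qquad\text{and}\qquad r>e_1>e_2>\dots>s.$$
An adapter will be in one of three positions. It is \emph{idle} if it signs only $r$; then no outgoing contract is desirable. It is \emph{shut} if it signs only $s$; then no incoming contract is desirable. It is \emph{working} if it signs only some $p_i$ and some $e_j$; then the contracts after these are undesirable. In none of the positions does $r$ or $s$ block.

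\emph{Sequential CFs.} We may assume that there are $q\le n$ orders. Take firms $1,\dots,q$, where firm $j$ ranks copies $x_j$ of the contracts $x$ by the $j$th order. Give each $x$ an adapter with incoming contract $x$ and outgoing contracts $x_1>\dots>x_q$. For a menu $A$, let it be idle if $x\notin A$, working with $x$ and $x_j$ if $x$ is taken at step $j$, and shut if $x$ is rejected. An unsigned $x_j$ is desirable for its worker only if $x$ was available and not taken at step $j$, and then firm $j$ holds a better contract. So this is a solution.

\emph{Rank at most $2$.} Let $C$ be such a CF on $X$. Add dummy contracts $d_1,\dots,d_m$. Let $C^m$ choose by $C$ and then take available dummies, in order, while fewer than two contracts have been chosen. This CF is regular. We represent $C^m$ for all $m$, by induction on $|X|$.

If $C(X)=\emptyset$, then $C^m$ is sequential on the dummies and rejects all of $X$. Each $x\in X$ is then served by an adapter without outgoing contracts.

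Otherwise take $a\in C(X)$; it is chosen from every menu containing it. Put $d=d_{m+1}$ and $Y=(X-a)\cup\{d_1,\dots,d_{m+1}\}$. For $A\subseteq Y$ let
$$D(A)=C^{m+1}(A),\qquad L(A)=C^{m+1}(A+a)-a.$$
Then $L(A)\subseteq D(A)$, and $L$ is regular of rank 1. So $L$ ignores a set $Y_0$ and is linear on $Y-Y_0$, where $d$ is the worst element. List $Y$ as follows: first $Y_0$, then the other elements from the worst to the best. Given $A\subseteq Y-d$, let $y$ be the first element of the list that is desirable for $D$ under $A$ (it may belong to $A$). We claim that $y$ exists and
\begin{equation}\label{mask}
D(A+y)-y=L(A).
\end{equation}

Suppose that $L(A)=\{u\}$, so that $u$ is the last element of $A$. Some earlier element of the list is desirable: the other element of $D(A)$ if there is one, and $d$ if not. Hence $y$ precedes $u$. Then $u\in L(A+y)\subseteq D(A+y)$, and $D(A+y)=\{u,y\}$.

Suppose that $L(A)=\emptyset$, so that $A\subseteq Y_0$. We have $|D(Y_0)|\le|C^{m+1}(Y_0+a)|=1$, and thus $d$ is desirable. If $y\in Y_0$, the same inequality gives $D(A+y)=\{y\}$. If $y=d$, then $D(A)=\emptyset$ and again $D(A+y)=\{y\}$. This proves (\ref{mask}).

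So $a$ can be presented to $D$ in the guise of the first contract that $D$ wants. Take a firm with CF $D$ on copies $u'$ of the elements $u\in Y$. Give each $u$ an adapter with outgoing contract $u'$ and incoming contracts $a_u>u$ (only $a_d$ for $u=d$). Give $a$ an adapter with incoming contract $a$ and outgoing contracts $a_u$ in the order of the list.

For the menu $A$, put $A'=A$ and let the adapter of $a$ be idle. For the menu $A+a$, let $A'$ be the union of $A$ and the initial segment of the list ending at $y$, and let the adapter of $a$ sign $a$ and $a_y$. Here $D(A')=D(A+y)$ by (\ref{und}). In both cases let the adapter of $u$ be idle if $u\notin A'$, shut if $u\in A'-D(A')$, and working if $u\in D(A')$. A working adapter signs $u'$ and $u$, except that in the second case the adapter of $y$ signs $y'$ and $a_y$.

This is a solution. An unsigned $u'$ is undesirable for an idle adapter or for the firm. An unsigned $a_u$ is undesirable for the adapter of $a$ unless $u$ precedes $y$, and then the adapter of $u$ is shut. An unsigned $u\in A$ meets a shut adapter or the better contract $a_u$. By (\ref{mask}), the market represents $C^m$.

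It remains to replace the firm with CF $D$, using the induction hypothesis and Proposition 1. The number $|X|+m$ does not change during the induction. Starting from $m=0$, we make at most $n$ steps, each adding $O(n)$ contracts. $\Box$

\subsection{Agents that cannot be reduced}

From quota 3 on, the quota cannot in general be lowered even by one.\medskip

\textbf{Theorem 2.} \emph{For every $q\ge3$ there is a Plott CF with quota $q$ such that every market of regular agents representing it, two-sided or not, contains an agent who has rank at least $q$ and is not concave.}\medskip

The CF is one of the $C_\chi$. For $q=3$ it has seven contracts: $X=\{1,2,3,4\}$, the pair $b_0,b_1$, and one more. The function $\chi$ equals 1 exactly on the edges $12,23,34$ of a path.

To state the general phenomenon, call a function $\psi:\{1,\dots,t\}^k\to\{0,1\}$ with $k\ge2$ a \emph{table} of dimension $k$ and side $t$. A monotone function $g:2^I\to\{0,1\}$ \emph{contains} $\psi$ if there are disjoint sets $B,X_1,\dots,X_k\subseteq I$, with $X_j=\{x^j_1,\dots,x^j_t\}$, such that
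$$g\bigl(B\cup\{x^1_{i_1},\dots,x^k_{i_k}\}\bigr)=\psi(i_1,\dots,i_k)\quad\text{for all }i_1,\dots,i_k.$$
The dual of $g$ is $g^*(A)=1-g(I-A)$. The \emph{rejection rule} of a contract $c$ is the function equal to 1 when $c\in R(A)$. A CF \emph{displays} $\psi$ if the rejection rule of some contract, or its dual, contains $\psi$. In words, the table describes the fate of $c$ when one contract from each of $k$ groups is added to a fixed menu, or removed from it. Every table is displayed by some $C_\chi$.\medskip

\textbf{Theorem 3.} \emph{For every table $\psi$ of dimension $k$ there is a table $\Psi$ of dimension $k$ with the following property. If a two-sided market of regular agents represents a CF that displays $\Psi$, then one of its agents displays $\psi$, has rank greater than $k$, and is not concave.}\medskip

The table $\Psi$ does not depend on the size of the market. This allows us to count, although there are infinitely many markets. Put $N=\binom n{\lfloor n/2\rfloor}$.\medskip

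\textbf{Theorem 4.} \emph{Let $\mathcal K$ be a class of regular CFs, and suppose that some table is displayed by no member of $\mathcal K$. Then there is $\varepsilon>0$ such that, for all large $n$, two-sided markets with agents from $\mathcal K$ represent at most $2^{N/n^{\varepsilon}}$ CFs on a set of $n$ contracts. On the same set there are at least $2^{N/4}$ Plott CFs with quota $\lfloor n/2\rfloor$.}\medskip

\textbf{Corollary.} \emph{Fix $q$. Consider two-sided markets of regular agents in which every agent is concave or has rank at most $q$. The fraction of regular CFs on $n$ contracts that they represent tends to $0$ as $n\to\infty$.}\medskip

Indeed, apply Theorem 3 with $k=\max(q,2)$ to markets consisting of one firm. It shows that none of these agents displays $\Psi$. $\Box$\medskip

Theorems 2, 3 and 4 are proved in Section 6.

\section{Discussion}

The reduction in Theorem 1 maps the new solutions onto the old ones. We do not claim that this map is injective, as it is in the one-sided reduction of \cite{D}. For the same reason the negative results are stronger than they would be if a bijection were demanded.

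They concern replacements that work in every surrounding problem. There are also splittings fitted to one given problem: Fleiner's detachment and its extension by Karzanov (see \cite{K2}) embed the solutions among the stable matchings of a marriage problem. These are built from the solutions themselves, and Theorem 2 does not restrict them.

Danilov remarks that weak orders and linear orders behave very differently in stability problems; a reduction of all Plott agents to weak orders is given in \cite{DK}. In fact one tie, repeated, destroys our whole hierarchy. Thus cardinal monotonicity of the parts cannot be dropped.\medskip

\textbf{Proposition 2.} \emph{Every Plott CF is represented by a two-sided market in which each agent is linear, or has three contracts and chooses the maximal ones for the weak order $a>b\sim c$.}\medskip

Proof. The tie supplies the copying of a signal, whose role in networks was identified in \cite{MS}. Compute the rejection rules of all $x\in X$ by an acyclic circuit of OR, AND and COPY elements, each line having one producer and at most one consumer. Make each line a linear worker, who prefers the contract with the producer to that with the consumer. Make each element a firm, with contracts $p,p'$ for entering lines and $o,o'$ for leaving ones. An OR firm has the order $p>p'>o$, an AND firm has this order with quota 2, and a COPY firm has $p>o\sim o'$. Each $x$ belongs to a linear firm with $p>x>o$. Here $o$ starts the line of the variable $x$, and $p$ ends the line of its rejection rule (and is absent if this rule is 0).

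Give a line the value 1 if its contract with the producer is unsigned. By (\ref{und}), stability means that each firm signs its choice from its leaving lines, its entering lines of value 1, and its external contract if that is in $A$. So the solutions of $\mathcal M(A)$ correspond to the sets $A'$ of variables of value 1 with $A'=A\cup R(A')$. One such set is $A$. For each of them $C(A')\subseteq A\subseteq A'$, and the signed external contracts are $A-R(A')=C(A')=C(A)$. Finally, replace the AND firms by Theorem 1. $\Box$\medskip

Our lower bounds do not cover auxiliary contracts with three or more participants. We do not know whether Theorems 3 and 4 remain true for markets that are not two-sided.

\section{Proofs of Theorems 2, 3 and 4}

We open the wires of a network one at a time and show that a suitable pattern survives each opening. When no wires are left, it must sit in one node.

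\subsection{Rigid colourings}

In a complete graph with coloured edges, a set $M$ of vertices is a \emph{module} if each vertex outside $M$ is joined to all of $M$ in a single colour. A colouring by 0 and 1 is \emph{prime} if there are at least four vertices and every module is the whole set or has at most one element. An example is the path $12,23,34$ in colour 1, with the other three edges in colour 0. We denote it by $P_4$.

In a prime colouring each colour forms a connected spanning graph, because unions of its components are modules. No vertex meets all edges of one colour, since two other vertices joined to it in the same colour would then form a module.

A triangle is \emph{rainbow} if its edges have three different colours. Gallai's theorem \cite{G,GS} says that, if there is no rainbow triangle, the vertices (when there are at least two) can be divided into at least two modules so that at most two colours occur between different modules. A module of a finer colouring is also a module of a coarser one. Hence:\medskip

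(G) \emph{A colouring without rainbow triangles that refines a prime colouring has only two colours.}\medskip

Let $X$ be the disjoint union of nonempty \emph{parts} $X_1,\dots,X_k$, where $k\ge2$. A set meeting each part at most once is a \emph{transversal}, a \emph{stem} or a \emph{core} if it has $k$, $k-1$ or $k-2$ elements, respectively. The \emph{link} of a core $K$ is the complete graph on the union of the two parts missed by $K$. We identify its vertex $x$ with the stem $K+x$, and its edge $xy$ with the set $K+x+y$. The edges of all links are called \emph{teams}. Every transversal is a team, but a team may also have two elements in one part.

Two links are \emph{adjacent} if they have a common stem $S$. They then share all transversals containing $S$. By exchanging one element of the core at a time, one can pass from any link to any other through adjacent links. If both cores miss a part $X_b$, this can be done through stems missing $X_b$.\medskip

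\textbf{Definition.} A colouring $\chi$ of the teams by 0 and 1 is \emph{rigid} if every link is prime and, in the case $k\ge3$, every stem lies in at least two transversals of each colour.\medskip

For $k=2$ there is one link, and rigid means prime.\medskip

\textbf{Lemma 2.} \emph{Let $\chi$ be rigid. Let $L$ and $H$ be disjoint families of subsets of $X$, with $L$ closed under taking subsets and $H$ under taking supersets. Suppose that}

(i) \emph{for each stem $S\in L$, all teams $T\supset S$ outside $L$ have the same colour;}

(ii) \emph{for each $(k+1)$-set $U\in H$, all teams $T\subset U$ outside $H$ have the same colour.}

\noindent\emph{Then one of the following holds:}

a) \emph{$H$ contains no team;}

b) \emph{$L$ contains no team;}

c) \emph{the teams in $H$ are exactly the teams of one colour;}

d) \emph{there is $x\in X$ such that $T\notin L$ for every team $T\ni x$, while $T\notin H$ and $T+x\in H$ for every team $T\not\ni x$.}\medskip

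Proof. \emph{One link.} Call an edge \emph{high} if it lies in $H$, and a vertex \emph{low} if it lies in $L$. By (ii),
\begin{equation}\label{tri}
\text{if $xy$ is high and $xu,yu$ are not, then $xu$ and $yu$ have the same colour.}
\end{equation}
So the components of the graph of high edges are modules. Thus either there is no high edge, or the high edges form a connected spanning graph. In the latter case some high edge joins the two parts, that is, it is a transversal.

By (i), the edges at a low vertex $y$ that are not in $L$ have a common colour $\varphi(y)$. They include the high edges at $y$ and the edges from $y$ to non-low vertices. So the non-low vertices form a module. If there is a low vertex, at most one vertex is not low.

Call the link \emph{mixed} if it has a high edge and a low vertex. There are two types of mixed links.

Type A: all vertices are low. Then $\varphi$ is constant along high edges, so all high edges have one colour $i$. Give them a new colour. This refines the colouring, and by (\ref{tri}) there is no rainbow triangle. By (G), the high edges are all the edges of colour $i$.

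Type B: exactly one vertex $x$, the \emph{centre}, is not low. Delete $x$ from the graph of high edges, and let $M$ be a component of the rest. By (\ref{tri}), each vertex outside $M+x$ is joined to $M$ in one colour. So is $x$, because $xy$ has colour $\varphi(y)$ and $\varphi$ is constant on $M$. Hence $M$ is a single vertex. The high edges are therefore exactly the edges at $x$.

\emph{A mixed link exists.} Assume from now on that a) and b) fail. Then $H$ contains a transversal $T$, and the link of some core $K$ has a low vertex. Two elements of $T$ are vertices of this link, and one of them, $y$, is low. If $K\not\subseteq T$, delete from $K+y$ an element outside $T$. The new core has more elements in $T$, and its link has the low vertex $K+y$. Repeating this, we reach a core inside $T$, and its link is mixed.

\emph{Passing between links.} If $k=2$, types A and B give c) and d). Let $k\ge3$.

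Suppose that some link has type A with colour $i$. Each of its stems is low and lies in at least two high transversals of colour $i$. In type B a low vertex has only one high edge. So every adjacent link has type A with colour $i$. Hence all links do, and c) holds.

Otherwise all mixed links have type B. Take one, with core $K$ and centre $x\in X_b$. A stem $S\supset K$ missing $X_b$ is low, and $S+x\in H$. So every link with the vertex $S$ is mixed, and its centre is the other end $x$ of the edge $S+x$. It follows that all links whose cores miss $X_b$ have type B with centre $x$. In particular, every transversal in $H$ contains $x$. We check d).

A team $T\ni x$ contains a stem $S\ni x$. This stem is the centre of the link of $S-x$. So $S\notin L$, and $T\notin L$.

Let $T\not\ni x$ be an edge of the link of a core $K'$. If $K'$ misses $X_b$, then $T\notin H$ by the description of type B. If not, no transversal of this link contains $x$, so the link has no high edges at all. Finally, any stem in $T$ can be written as $K''+y$, where the core $K''$ misses $X_b$. Then $K''+y+x\in H$, whence $T+x\in H$. $\Box$

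\subsection{Rigid colourings in networks}

Say that a gate $F$ \emph{carries} $\chi$ if $X$ can be identified with a set of its inputs so that, for some set $B$ of other inputs and some output $c$,
$$c\in F(B\cup T)\iff\chi(T)=1\qquad\text{for all teams }T.$$
Every stem $S$ lies in a team of colour 0, so then $c\notin F(B\cup S)$.\medskip

\textbf{Lemma 3.} \emph{If the gate computed by a network carries a rigid colouring, then so does one of the nodes, with the same colouring.}\medskip

Proof. Let $G$ be obtained from $F$ by closing $o$ on $z$, and let $G$ carry $\chi$ with $B$ and $c$. We show that $F$ carries $\chi$. For brevity we omit $B$ from the arguments of $F$ and $G$. Put
$$L=\{A\subseteq X: o\notin F(A+z)\},\qquad H=\{A\subseteq X: o\in F(A)\}.$$
These families are disjoint and are closed downwards and upwards, respectively. By (\ref{clo}),
$$F(A)=G(A)\ \text{ for }A\notin H,\qquad F(A+z)=G(A)+o\ \text{ for }A\notin L.$$

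If a team $T\notin L$ contains a stem $S\in L$, then $F(T+z)=F(S+z)+o$, because one input adds at most one output. So $G(T)=F(S+z)$. Likewise, if a team $T\notin H$ lies in a $(k+1)$-set $U\in H$, then $F(U)=G(T)+o$. Since $G(T)$ determines $\chi(T)$, conditions (i) and (ii) hold. Consider the four cases of Lemma 2.

a) $F(T)=G(T)$ for all teams, and we keep $B$ and $c$.

b) $F(T+z)=G(T)+o$ for all teams, and we use $B+z$ and $c$.

c) If the teams in $H$ have colour 1, we use $B$ and the output $o$. If they have colour 0, we keep $B$ and $c$. Indeed, $F(T)=G(T)$ for colour 1, and $F(T)\subseteq G(T)+o$ for colour 0.

d) We have $F(T+z)=G(T)+o$ for $T\ni x$, and $F(T+x)=G(T)+o$ for $T\not\ni x$. So we use $B+x$ and $c$, and let the input $z$ play the role of $x$.

By induction, the sum of the nodes carries $\chi$. Each $x\in X$ is an end of an edge of colour 1 in some link. So for some stem $S$, adding $x$ to $B\cup S$ makes the output $c$ appear. Hence all of $X$ belongs to the inputs of the node that owns $c$, and this node carries $\chi$. $\Box$\medskip

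\textbf{Lemma 4.} \emph{Let $C$ be regular, and let $R$ or $R^*$ carry a rigid colouring with $k$ parts. Then $C$ has rank greater than $k$ and is not concave.}\medskip

Proof. Denote the gate by $F$. For both ends $S$ of an edge $T$ of colour 1 we have $F(B\cup S)=F(B\cup T)-c$. These edges connect each link. Passing between adjacent links, we find that $F(B\cup S)$ is the same set $Z$ for all stems.

Now colour each team $T$ by the set $F(B\cup T)$, which is $Z$ with at most one element added. This refines $\chi$. There is no rainbow triangle in a link. For the union of three distinct sets of this form has at least two more elements than the smallest of them, whereas the union of the three teams has only one more element than each team. By (G), the new colour is constant on the edges of colour 0 in a link. Adjacent links share such an edge. Thus $F(B\cup T)=Z_{\chi(T)}$ for two sets $Z_0\not\ni c$ and $Z_1=Z+c$.

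Let $F=R$. Every $x\in X$ is avoided by a team of each colour, so $Z_0,Z_1\subseteq B$. With $W=B-Z$ and $W_i=B-Z_i$ we get
\begin{equation}\label{cho}
C(B\cup S)=W\cup S,\qquad C(B\cup T)=W_{\chi(T)}\cup T.
\end{equation}
Since $c\in W_0$, a team of colour 0 gives a choice of at least $k+1$ contracts.

Let $F=R^*$, and let $B'$ be the complement of $B$. The set $R(B'-S)$ does not depend on the stem $S$, so it is disjoint from $X$. Hence $X-S\subseteq C(B'-S)$. Rigidity implies $|X|\ge2k$, so this choice has at least $k+1$ contracts.

We turn to concavity. A graph on at least two vertices that is connected and has a connected complement contains an induced path on four vertices \cite{Se}. Applying this to a link and adding its core to $B$, we see that $F$ carries $P_4$. If $R^*$ carries $P_4$, so does $R$, because the complements $24,23,13$ of the non-edges $13,14,24$ again form a path. So we may assume (\ref{cho}) with $\chi=P_4$.

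Suppose that $C$ is concave, with function $w$. The numbers $w(W+x)$ are finite. For $i=0,1$ put
$$\rho_i(xy)=w(W_i+x+y)-w(W+x)-w(W+y).$$
By (\ref{cho}), $\rho_i(e)>\rho_{1-i}(e)$ on each edge $e$ of colour $i$. By (\ref{exc}) with $P=W+u$ and $Q=W_i+x+y$,
$$\rho_i(xy)\le\max(\rho_i(xu),\rho_i(uy)).$$
Let $\rho_i(e)$ be the largest of all twelve numbers. The ends of $e$ are joined by a path of colour $1-i$, and some edge $e'$ of this path has $\rho_i(e')\ge\rho_i(e)$. Then $\rho_{1-i}(e')>\rho_i(e)$, a contradiction. $\Box$\medskip

A table prescribes the colours of the transversals only. The next lemma shows that this is enough to force rigidity somewhere.\medskip

\textbf{Lemma 5.} \emph{For every table $\psi$ of dimension $k$ there is a table $\Psi$ of dimension $k$ with the following property. Every colouring of teams that is given by $\Psi$ on the transversals becomes rigid on some subsets $X_j'\subseteq X_j$, and the table on these subsets has $\psi$ as a subtable.}\medskip

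Proof. Call a table \emph{good} if it has $\psi$ as a subtable and each of its two-dimensional sections has this property: on any three rows the columns show all eight patterns of 0 and 1, and likewise with rows and columns interchanged. A random table of side $t$ is good with probability tending to 1. Indeed, there are polynomially many requirements on patterns, each failing with probability $(7/8)^t$, and a growing number of disjoint places for $\psi$. Fix $t\ge8$ so that this probability is at least $0.9$ and $k^2t^k(4/5)^{t-1}<1/4$.

Take a random table of side $s>4k^2t^k$. If $s$ is large, then by Chernoff's bound, with probability at least $0.9$, any two parallel lines differ in more than $2s/5+1$ places. A \emph{sample} is a list of $t$ distinct elements in each part. By Markov's inequality, with probability at least $0.6$, at least three quarters of the samples give good tables. Fix a table $\Psi$ with both properties.

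Consider any colouring extending $\Psi$. Let a core $K$ miss the parts $X_a$ and $X_b$, and let $x\in X_a$, $y\in X_b$. A \emph{witness} for $(K,x,y)$ is an element $u\in X_a-x$ such that $xu$ and $yu$ have different colours in the link of $K$. For given $K$ and $x$, at most one $y$ has fewer than $s/5$ witnesses, since two of them would give parallel lines that are too close.

A sample has at most $k^2t^k$ positions for $(K,x,y)$. In a random sample, a given position has no witness within the sample with probability at most $1/s+(4/5)^{t-1}$. These probabilities add up to less than $1/2$. So some good sample $X_1',\dots,X_k'$ has a witness for each of its triples.

We check that it is rigid. Goodness gives the condition on stems. Let $M$ be a module with $|M|\ge2$ in one of its links. Because of the witnesses, $M$ is not a pair of vertices from different parts. So it contains two vertices $x,x'$ of one part, say $X_a'$. Then it contains every $y\in X_b'$ for which $xy$ and $x'y$ differ in colour. Each further vertex of $X_a'$ is joined to these $y$ in both colours, so $X_a'\subseteq M$. Each vertex of $X_b'$ is joined to $X_a'$ in both colours, so $M$ is the whole link. $\Box$\medskip

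\textbf{Proof of Theorem 2.} Put $k=q-1$. Take a rigid colouring $\chi$ with $k$ parts; it exists by Lemma 5, and for $q=3$ we take $P_4$. Extend it arbitrarily to all $k$-subsets of $X$. Consider $C_\chi$ on $E=X\cup D$, where $D$ consists of $b_0,b_1$ and $q-2$ further contracts. Then $R(D)=\emptyset$, and $R(D\cup T)=D-b_{\chi(T)}$ for each team $T$.

Let a market of regular agents represent $C_\chi$, and let $G$ be the gate of Lemma 1a). Then
$$G(D\cup\overline X)=\overline E,\qquad G\bigl(D\cup T\cup\overline{X-T}\bigr)\supseteq D-b_{\chi(T)}.$$
By monotonicity, $G(D\cup\overline X\cup T)$ contains $\overline E\cup(D-b_{\chi(T)})$. It contains nothing else, since the $k$ inputs of $T$ add at most $k$ outputs. So $G$ carries $\chi$, with $B=D\cup\overline X$ and $c=b_0$. By Lemma 3 some $R_v$ or $R_v^*$ carries $\chi$, and Lemma 4 applies to $v$. $\Box$\medskip

\textbf{Proof of Theorem 3.} Take $\Psi$ from Lemma 5, and let $R$ be the rejection map of the represented CF. By Lemma 1b) and duality, both $R$ and $R^*$ are computed by networks whose nodes are of the form $R_v$ or $R_v^*$. One of these gates has an output whose indicator function contains $\Psi$. Colour all teams by this output. By Lemma 5 the gate carries a rigid colouring having $\psi$ as a subtable. By Lemma 3 so does some $R_v$ or $R_v^*$. The agent $v$ displays $\psi$, and Lemma 4 gives the rest. $\Box$

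\subsection{Counting}

\textbf{Proof of Theorem 4.} The lower bound is given by the CFs $C_\chi$ with $|X|=n-2$ and $q=\lfloor n/2\rfloor$, since $\binom{n-2}{q-1}\ge N/4$.

For the upper bound, let no member of $\mathcal K$ display $\psi$. Take $\Psi$ from Lemma 5, of dimension $k$ and side $s$, and put $\delta=s^{1-k}$. Constants below depend on $k$ and $s$ only. Let $E=\{1,\dots,n\}$, and let $\mathcal G$ be the set of monotone functions $g:2^E\to\{0,1\}$ such that neither $g$ nor $g^*$ contains $\Psi$.\medskip

\emph{Encoding a CF.} Let a CF $C$ on $E$ be represented by a two-sided market with agents from $\mathcal K$. By Lemma 1b) its map $R$ is computed by a network; in particular, $C$ is regular. For $J\subseteq E$ let $g_J(A)=1$ when $R(A)$ meets $J$. This function is an output of the network with one more node, the OR of the outputs in $J$. Neither OR nor its dual carries a rigid colouring, as both are constant on nonempty proper subsets of their inputs. The argument of Theorem 3 therefore gives $g_J\in\mathcal G$.

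Let $A$ be a minimal menu from which $c$ is rejected. Then $R(A)=\{c\}$, since by consistency any other rejected contract could be deleted. So $A$ is a minimal menu with $R(A)\ne\emptyset$. Conversely, from each such minimal menu exactly one contract is rejected. Hence $C$ is determined by these menus and their rejected contracts. The function $g_E$ gives the menus. The functions $g_J$, where $J$ consists of the numbers with a given binary digit equal to 1, give the contracts. So the number of represented CFs is at most $|\mathcal G|^{2+\log_2n}$.\medskip

\emph{Shattered families.} Let $\mathcal A\subseteq2^E$ be shattered by $\mathcal G$, which means that every function $\mathcal A\to\{0,1\}$ extends to a member of $\mathcal G$. We claim that
\begin{equation}\label{vc}
|\mathcal A|=O(Nn^{-\delta}).
\end{equation}
(A bound of this kind for antichains that are codes is proved in \cite{GHNS}.)

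By monotonicity, $\mathcal A$ is an antichain. For any $P\subseteq E$, consider the $k$-sets $T\subseteq E-P$ with $P\cup T\in\mathcal A$. They do not include all transversals of $k$ disjoint $s$-sets, or else some $g\in\mathcal G$ would contain $\Psi$. By a theorem of Erd\H os \cite{Er}, a family of $k$-subsets of an $n$-set with this property has $O(n^{k-\delta})$ members. Using $g^*$, we get the same bound for the $k$-sets $T\subseteq P$ with $P-T\in\mathcal A$.

Let $\mathcal D$ consist of all subsets of members of $\mathcal A$. Call a pair $P\subset Q$ \emph{crossing} if $|Q-P|=k$, $P\in\mathcal D$ and $Q\notin\mathcal D$. A maximal chain of subsets contains at most $k$ crossing pairs, and a random maximal chain contains a given pair with probability at least $1/(Nn^k)$. So there are at most $kNn^k$ crossing pairs.

The sets with size outside $[n/3,2n/3]$ form an exponentially small fraction of $2^E$, and we may discard them from $\mathcal A$. Consider the triples $(A,I,J)$ with $A\in\mathcal A$, $I\subseteq A$, $J\subseteq E-A$ and $|I|=|J|=k$. There are $\Omega(|\mathcal A|n^{2k})$ of them. Put $A'=(A-I)\cup J$. If $A'\notin\mathcal D$, the pair $A-I\subset A'$ is crossing. If $A'\in\mathcal D$, the pair $A'\subset A\cup J$ is crossing, because $\mathcal A$ is an antichain.

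In either case the pair and $A$ determine the triple. By the bounds above, a given pair arises from $O(n^{k-\delta})$ sets $A$. Thus $|\mathcal A|n^{2k}=O(Nn^{2k-\delta})$, which is (\ref{vc}).\medskip

\emph{Conclusion.} The Sauer--Shelah lemma \cite{Sa} says that a set of 0,1-functions on $m$ points that shatters no set of more than $h$ points, where $1\le h\le m$, has at most $(em/h)^h$ members. Here $m=2^n$, and we can take $h$ of order $Nn^{-\delta}$. Since $2^n/N\le n+1$, we obtain $\log|\mathcal G|=O(Nn^{-\delta}\log n)$. So the logarithm of the number of represented CFs is $O(Nn^{-\delta}\log^2n)$, and any positive $\varepsilon<\delta$ will do. $\Box$

\end{document}
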